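# Unbounded logical-linear models can be exponentially smaller than rational mixed integer models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed logical/linear programming (MLLP) attaches linear constraints to logical propositions where mixed integer/linear programming (MILP) would use integer variables. This paper compares the sizes of the two kinds of model on sets that both can represent, when the data are rational, auxiliary variables are allowed, and variables need not be bounded. It constructs polyhedral cones that have an MLLP model with $k$ propositions and size $O(k^2)$, and another of size $O(k\log k)$. Every MILP model of these cones has $2^{\Omega(k)}$ inequalities, however many integer variables it uses. The dependence on $k$ is best possible up to the constant in the exponent. There is no such gap in the other direction: an MILP model of a finite union of polyhedra can always be replaced by an MLLP model that has no integer variables and only polynomially larger encoding length.

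## 1. Introduction

Hooker and Osorio [11] proposed MLLP as a framework in which logical formulas decide which linear constraints are in force. One advantage they suggest is that its models may be more succinct than those of MILP. Their examples save polynomial factors, and it is natural to ask how large the saving can be.

Two cases are easy. If all variables are bounded, big-$M$ constraints turn an MLLP model into an MILP model of proportional size. If they are unbounded, the feasible set may have no MILP model at all, because its pieces may have different recession cones [12]. This paper treats the remaining case, in which the set is unbounded and an MILP model exists.

### 1.1. Models and their size

The constraint sets considered here have the form

$$p_j(y)\rightarrow\big(A^j(x,u)\geq a^j\big),\ \text{all } j\quad\Big|\quad q_i(y),\ \text{all } i. \tag{1}$$

Here $y$ is a vector of propositions, and $p_j,q_i$ are formulas built from $\wedge,\vee,\neg$. A system may contain equations, and it is unconditional if $p_j$ is identically true. The model *represents* the set of all $x$ for which some $u$ and $y$ satisfy (1). The multivalued discrete variables of [11] can be encoded by propositions and are not used.

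If $x$ and $u$ are continuous, (1) is called an *MLLP model*. If some of their components may be restricted to integer values, it is a *hybrid model*. A hybrid model without propositions is an *MILP model*. Integer variables may be unbounded, and all data are rational unless otherwise stated.

The *size* of a model is the total number of variables, constraints, nonzero coefficients and symbols in formulas. Its *encoding length* also counts the bits of the coefficients. The lower bounds below count only inequalities, so that variables and equations are free of charge.

### 1.2. Aim of this paper

The aim is to find the worst-case cost of translating between the two frameworks. For sets that both can represent, the answer is as follows.

- An MLLP model with $k$ propositions and size $N$ can be replaced by an MILP model of size $O(2^kN)$.
- The exponential factor is necessary. Some convex cones have MLLP models with $k$ propositions and size $O(k^2)$ but need $2^{ck}$ inequalities in every MILP model, for a constant $c>0$. Each proposition merely chooses between two single inequalities.
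- The same cones have MLLP models of size $N=O(k\log k)$. The worst case in terms of total size therefore lies between $2^{\Omega(N/\log N)}$ and $2^{O(N)}$.
- An MILP model can be replaced by an MLLP model with a polynomial increase in encoding length.

The lower bound remains exponential if the MILP model may err by a factor of $2^{ck/4}$ and may keep $ck/4$ propositions.

### 1.3. Previous work

Jeroslow and Lowe [12] characterized the sets that have MILP models. Meyer [15] showed that, with rational data, a nonempty mixed integer hull has the recession cone of its continuous relaxation. Sections 3.1 and 3.2 are routine consequences of their arguments and of Balas' disjunctive formulation [1]. Section 3.3 uses the proximity argument of Cook et al. [7].

The examples rest on the theory of joins and odd cuts of Edmonds and Johnson [8]. Ventura and Eisenbrand [20] gave a small linear program that tests a given perfect matching for optimality, and Walter and Weltge [21] treated joins. The first model below turns such a test into a system of disjunctions. The second uses the switching networks of Beneš [2].

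Yannakakis [22] related the size of linear formulations to nonnegative matrix factorizations. Rothvoss [18] proved an exponential bound for matchings in complete graphs, and Braun and Pokutta [4] extended it to approximations. Braun, Pokutta and Roy [5] asked for such a bound in graphs of bounded degree. A preprint of OpenAI [16] proves an exponential semidefinite bound for complete graphs. As summarized in [23], it realizes Grigoriev's parity functional [9] on an expander by means of cells of vertices.

Section 4 follows that plan. It gives a full proof because a sparse graph and an explicit dependence on the error are needed here. Its steps may coincide with steps in [16,23], and no novelty is claimed for it.

A superpolynomial gap between MLLP and MILP can be assembled from [15,18] and either [20] or the circuits of [24], although I have not seen it stated. A complete graph has quadratically many edges, so the exponent obtained in this way is at most of order $\sqrt N$.

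### 1.4. Other approaches

Other lower bounds for mixed integer models restrict the model. Kaibel and Weltge [13] forbid auxiliary variables. Hildebrand, Weismantel and Zenklusen [10] and Cevallos, Weltge and Zenklusen [6] limit the number of integer variables. Neither restriction is made here.

Lubin, Vielma and Zadik [14] show that convex quadratic constraints can represent unions of sets with different recession cones. The present results concern linear constraints only.

### 1.5. Outline of the paper

Section 2 presents the cones and their logical models. Section 3 gives the translations in both directions. Section 4 shows that the cones have no small linear relaxation of useful accuracy, and Section 5 draws the consequences for mixed integer models. The specific contributions are the nearly linear model (Section 2.3), the elimination of unbounded integer variables (Section 3.3), and the tight separation (Section 5.1).

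## 2. Modeling examples

### 2.1. The postman cone

Let $\Gamma=(V,E)$ be a connected graph with an even number of vertices and $k\geq2$ edges. For $U\subset V$, let $\delta(U)$ be the set of edges with exactly one end in $U$. A *join* is a set $J\subset E$ in which every vertex has odd degree. Summing degrees over $U$ gives

$$|\delta(U)\cap J|\equiv|U|\pmod 2. \tag{2}$$

For edge lengths $w\geq0$, let $\tau(w)$ be the least length $w(J)$ of a join. When all degrees of $\Gamma$ are odd, this is the least extra distance a postman must walk in a closed tour of all the edges. The *postman cone* is

$$S_\Gamma=\{(w,z)\mid w\geq0,\ z\leq w(J)\text{ for every join }J\}.$$

It expresses the constraint $z\leq\tau(w)$. Being a rational polyhedron, it has an MILP model.

A *packing* assigns weights $\pi_U\geq0$ to the sets $U$ of odd cardinality so that $\sum_{U:\,e\in\delta(U)}\pi_U\leq w_e$ for each edge $e$. By (2), any packing and any join satisfy

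$$w(J)\geq\sum_U\pi_U|\delta(U)\cap J|\geq\sum_U\pi_U. \tag{3}$$

**Theorem 1** (Edmonds and Johnson [8]). *For every $w\geq0$ there is a packing of total weight $\tau(w)$.*

### 2.2. A model with few propositions

Call the ends of each edge $e^-$ and $e^+$. Let proposition $y_e$ say that $e$ belongs to a chosen join, and give each edge $e$ its own potential $\rho^e\in\mathbb R^V$. The model is

$$
\left.
\begin{array}{ll}
u^e_f\geq\pm(\rho^e_{f^+}-\rho^e_{f^-}), & e,f\in E,\\[2pt]
\sum_e u^e_f\leq w_f, & f\in E,\\[2pt]
z\leq\sum_e(\rho^e_{e^+}-\rho^e_{e^-}), &\\[2pt]
y_f\rightarrow\big(\sum_{e\neq f}u^e_f\leq0\big), & f\in E,\\[2pt]
\neg y_f\rightarrow(u^f_f\leq0), & f\in E,
\end{array}
\ \right|\quad \{e\mid y_e\}\text{ is a join.} \tag{4}
$$

The parity of $m$ propositions has a formula of length $O(m^2)$, so (4) has size $O(k^2)$.

**Theorem 2.** *Model (4) represents $S_\Gamma$.*

**Proof.** Take a solution, let $J=\{e\mid y_e\}$, and let $J'$ be any join. Clearly $w\geq0$. To obtain $z\leq w(J')$ it suffices to show that, for every $e$,

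$$\rho^e_{e^+}-\rho^e_{e^-}\leq\sum_{f\in J'}u^e_f. \tag{5}$$

The left side vanishes if $e\notin J$, so suppose that $e\in J$ and that it is positive. For $\theta$ strictly between $\rho^e_{e^-}$ and $\rho^e_{e^+}$, put $U=\{v\mid\rho^e_v>\theta\}$. Every other edge $f\in J$ has $u^e_f=0$, so $\delta(U)\cap J=\{e\}$. By (2), $U$ is odd and $J'$ meets $\delta(U)$. Integration over $\theta$ gives (5).

Conversely, let $(w,z)\in S_\Gamma$. Take a shortest join $J$ and the packing of Theorem 1. Equality holds in (3), so each $U$ of positive weight has exactly one edge $e$ in $\delta(U)\cap J$. Assign $U$ to this edge, complementing $U$ if necessary so that $e^+\in U$. Among the sets assigned to $e$, let $\rho^e_v$ be the weight of those that contain $v$, and let $u^e_f$ be the weight of those with $f\in\delta(U)$. These values satisfy (4) when $y$ describes $J$. □

### 2.3. A model of nearly linear size

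A smaller model results if more propositions are allowed. It uses two constraints on lists of *records*, where a record is a tuple of at most four continuous variables.

The first constraint says that one list of $m$ records is a *rearrangement* of another. Pad both lists with zero records to a length that is a power of two. A Beneš network [2] realizes every permutation with $O(m\log m)$ switches. A switch with inputs $R_1,R_2$ and outputs $R_3,R_4$ is written

$$y\rightarrow(R_3=R_1,\ R_4=R_2),\qquad\neg y\rightarrow(R_3=R_2,\ R_4=R_1).$$

The second constraint says that each record in a list of queries *occurs* in a table. Append a flag 0 to the table records and a flag 1 to the queries, and rearrange the combined list. Require the first record to have flag 0. Require each later record either to have flag 0 or to agree with its predecessor apart from the flag. By induction along the list, every query then occurs in the table. Conversely, if they all occur, they can be placed directly behind their table records.

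Both constraints have size $O(m\log m)$ for $m$ records in all.

The model describes a packing by a tree. Its nodes are a root, $(|V|-2)/2$ inner nodes, and a leaf for each vertex. Each node $i$ has an interval $I_i$, given by two variables, and a depth $d_i$. The root has depth 0, and every other node has a weight $\pi_i\geq0$. The constraints are these.

- (a) The interval of the root is divided into two consecutive parts, and that of each inner node into three. Every part has length at least 1. A part $I$ of $I_i$ gives the record $(I,d_i)$.
- (b) These $(3|V|-2)/2$ records are a rearrangement of the records $(I_i,d_i-\pi_i)$ of the nodes other than the root.
- (c) Each edge $e$ has a record $(I_e,d_e)$ that occurs among the records $(I_i,d_i)$ of the nodes.
- (d) For $e=uv$, the interval $I_e$ contains $I_u$ and $I_v$, and $w_e\geq d_u+d_v-2d_e$.
- (e) $z\leq\sum_i\pi_i$.

**Theorem 3.** *Constraints (a)–(e) form an MLLP model of $S_\Gamma$ of size $O(k\log k)$.*

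**Proof.** The size follows from $|V|\leq k+1$. Take a solution. The rearrangement in (b) gives every node but the root a parent with a strictly longer interval. The nodes therefore form a tree in which each inner node has three children. Hence the set $U_i$ of leaves at or below a node $i$ other than the root is odd. Also, $d_i$ is the sum of the weights on the path from $i$ to the root.

If neither of two nodes is an ancestor of the other, their intervals have disjoint interiors. So the record of $e=uv$ belongs to a common ancestor of $u$ and $v$, and $d_e$ is at most the depth of their lowest common ancestor. Now (d) gives

$$w_e\geq\sum_{i:\,e\in\delta(U_i)}\pi_i .$$

Thus $w\geq0$ and $\pi$ is a packing, and (3) and (e) give $z\leq\tau(w)$.

For the converse, let $(w,z)\in S_\Gamma$. The first step is the usual uncrossing argument. By complementation, some optimal packing uses only sets that avoid a fixed vertex. Among such packings, choose one that minimizes $\sum_U\pi_U|U||V\setminus U|$.

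Suppose two sets $U,U'$ of positive weight are neither nested nor disjoint. Then either $U\cap U'$ and $U\cup U'$ are both odd, or $U\setminus U'$ and $U'\setminus U$ are both odd. Moving a little weight from $U,U'$ to the odd pair preserves the packing constraints and strictly lowers the sum, a contradiction. The sets of positive weight therefore form a *laminar* family, meaning that any two are nested or disjoint.

Extend this family to a maximal laminar family of odd subsets of $V$, giving the new sets weight 0. It contains all singletons. Any other member has an odd number of maximal proper submembers. That number is three, since otherwise the union of three of them could be added. For the same reason the family has exactly two maximal members.

Adding a root yields a tree with $(|V|-2)/2$ inner nodes. Give its leaves consecutive unit intervals in depth-first order, and each other node the union of the intervals below it. Define depths by summing weights, and give each edge the record of the lowest common ancestor of its ends. Then (a)–(e) hold. □

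## 3. Translations

### 3.1. Recession cones

For a nonempty set $S$, let $D(S)$ be the recession cone of its closed convex hull. A bar will denote projection onto the $x$-space.

**Lemma 1.** *If a hybrid model with $j$ propositions and $r$ inequalities represents $S\neq\emptyset$, then $D(S)$ is the projection of a cone defined by homogeneous equations and at most $2^jr$ homogeneous inequalities.*

**Proof.** Consider each truth assignment $y$ that occurs in a solution. Let $Q_y$ be the polyhedron defined by the constraints it enforces, and let $D_y$ be the projection of the recession cone of $Q_y$. It suffices to prove

$$D(S)=\sum_yD_y, \tag{6}$$

because the sum is described by one homogeneous copy of the constraints for each $y$.

Each $Q_y$ is a polytope plus its recession cone. So $S$ lies in a polytope plus $\sum_yD_y$, which gives one inclusion. For the other, the recession cone of $Q_y$ is generated by integer vectors $g$, since the data are rational. Adding $g$ repeatedly to a solution in $Q_y$ produces solutions, so $\bar g\in D(S)$. □

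### 3.2. From logic to integer variables

**Theorem 4.** *Suppose $S$ has an MLLP model with $k$ propositions and size $N$. If $S$ has any MILP model, it has one of size $O(2^kN)$.*

**Proof.** Assume $S\neq\emptyset$. Write the continuous relaxation of some MILP model as a polytope plus the cone generated by integer vectors $g^1,\ldots,g^s$. By (6), the $\bar g^i$ generate $D(S)$. Let $\mu$ be a positive common multiple of the nonzero minors of the matrix $(\bar g^1,\ldots,\bar g^s)$.

If $t\in D(S)$ is an integer vector, Carathéodory's theorem and Cramer's rule make $\mu t$ a nonnegative integer combination of the $\bar g^i$. Hence $S+\mu t\subset S$. On the other hand, reducing the multipliers of the $g^i$ modulo $\mu$ turns any solution into a solution in a fixed bounded set. Thus every $x\in S$ can be written

$$x=x'+\mu t,\qquad t\in D(S),\quad t\text{ integer}, \tag{7}$$

with $x'$ in a fixed bounded set $S_0\subset S$.

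Add bounds to all variables of the MLLP model, large enough that the resulting set $S_1\subset S$ contains $S_0$. This is possible because, within a box containing $S_0$, the set $S$ is a finite union of polytopes, and it is enough to retain a preimage of each of their vertices. Big-$M$ constraints, with a 0–1 variable for each subformula, model $S_1$ in size $O(N)$. Then (7), with $x'\in S_1$ and with $D(S)$ described by (6) for the MLLP model, represents $S$. □

### 3.3. From integer variables to logic

Bounded integer variables can be replaced by their binary digits. Unbounded ones cannot, and they can describe sets such as $\mathbb Z$ that have no MLLP model. When an MLLP model does exist, it turns out that sufficiently large integer multipliers can be made continuous.

**Theorem 5.** *Suppose $S$ has an MILP model of encoding length $\ell$ and is a finite union of polyhedra. Then $S$ has an MLLP model whose encoding length is bounded by a fixed polynomial in $\ell$.*

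**Proof.** Assume $S\neq\emptyset$. Let $Q=\{\xi\in\mathbb R^m\mid A\xi\geq b\}$ be the continuous relaxation, and let $F\subset Q$ be the set of solutions. By standard size estimates [19, Chapter 10], there is an integer $\Theta\geq1$ with polynomially many bits such that $Q$ is a polytope in $[-\Theta,\Theta]^m$ plus the cone generated by

$$\mathcal G=\{g\in\mathbb Z^m\mid Ag\geq0,\ \|g\|_\infty\leq\Theta\}.$$

Note that $0\in\mathcal G$ and that $S+\bar g\subset S$ for $g\in\mathcal G$.

**Claim.** *There is an integer $T\geq1$ with polynomially many bits such that $\bar\xi+\sum_{i=1}^m\lambda_i\bar g^i\in S$ for all $\xi\in F$, all $g^i\in\mathcal G$, and all real $\lambda_i\geq T$.*

**Proof of Claim.** Fix $\xi$ and the $g^i$, and let

$$\Lambda=\Big\{\lambda\in\mathbb R^m\ \Big|\ \bar\xi+\sum_i\lambda_i\bar g^i\in S\Big\}.$$

This is a finite union of polyhedra. It contains 0 and is closed under addition of nonnegative integer vectors. It therefore suffices to find, for each $\theta\in[0,1)^m$, an integer vector $t$ with $0\leq t_i\leq T$ and $\theta+t\in\Lambda$.

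Choose a positive integer vector $v$ that is orthogonal to none of the finitely many nonzero normals in the description of $\Lambda$. For a large integer $s$, the points $sv$ and $\theta+sv$ satisfy the same inequalities of that description. Since $sv\in\Lambda$, also $\theta+sv\in\Lambda$. Consequently the system

$$A\eta\geq b,\qquad\bar\eta-\sum_it_i\bar g^i=\bar\xi+\sum_i\theta_i\bar g^i,\qquad t\geq0 \tag{8}$$

has a solution $(\eta^1,t^1)$ with $\eta^1\in F$ and $t^1$ integer. It also has the real solution $(\eta^0,0)$, where $\eta^0=\xi+\sum_i\theta_ig^i$.

Consider the cone of pairs $(\eta,t)$ with $\bar\eta=\sum_it_i\bar g^i$ and $t\geq0$ that satisfy the following sign conditions. For each row $A_j$, one has $A_j\eta\geq0$ if $A_j\eta^1\geq A_j\eta^0$, and $A_j\eta\leq0$ otherwise. This cone is generated by integer vectors with entries of absolute value at most some integer $\Theta'\geq1$. The bound $\Theta'$ has polynomially many bits and depends only on $A$ and $\Theta$.

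The difference of the two solutions lies in the cone, so it equals $\sum_{j=1}^{2m}\alpha_jh^j$ for such generators $h^j$ and some $\alpha_j\geq0$. The point

$$(\eta,t)=(\eta^1,t^1)-\sum_j\lfloor\alpha_j\rfloor h^j=(\eta^0,0)+\sum_j(\alpha_j-\lfloor\alpha_j\rfloor)h^j$$

satisfies (8), because each row of $A\eta$ lies between its values at $\eta^0$ and $\eta^1$. The first expression shows that $\eta\in F$ and that $t$ is integer, so $\theta+t\in\Lambda$. The second shows that $t_i\leq2m\Theta'$. The claim follows with $T=2m\Theta'$.

It now follows that

$$S=\Big\{\bar\xi+\sum_{i=1}^m\lambda_i\bar g^i\ \Big|\ \xi\in F,\ \|\xi\|_\infty\leq\Theta+mT\Theta,\ g^i\in\mathcal G,\ \lambda_i\geq T\Big\}. \tag{9}$$

The claim gives one inclusion. For the other, write a point of $F$ as a point of the polytope plus $\sum_{i=1}^m\alpha_ig^i$ with $\alpha_i\geq0$. Whenever $\alpha_i\geq T$, subtract $\lfloor\alpha_i\rfloor g^i$ and put $\lambda_i=\lfloor\alpha_i\rfloor$. The remainder is an admissible $\xi$, and the unused terms of (9) can be filled with zero vectors.

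All integers in (9), namely the entries of the $g^i$ and the integer components of $\xi$, are bounded. Write each as its lower bound plus a binary number, with a proposition for each digit. The value $u$ of a digit $y$ is defined by $y\rightarrow(u=1)$ and $\neg y\rightarrow(u=0)$. Its product $u'$ with $\lambda_i$ is defined by $y\rightarrow(u'=\lambda_i)$ and $\neg y\rightarrow(u'=0)$. All conditions in (9) are linear in these polynomially many variables. □

## 4. Relaxations of the postman cone

By Lemma 1, a small MILP model of $S_\Gamma$ would give a small linear formulation. This section exhibits sparse graphs for which the corresponding matrix factorization is impossible.

### 4.1. The graphs

There is a constant $0<h\leq1$ such that, for every large even $n$, some cubic graph $G$ on $n$ nodes satisfies

$$|\delta(W)|\geq h|W|\quad\text{whenever }|W|\leq n/2 \tag{10}$$

(see [3]). Fix an integer $\lambda\geq256^{10/h}$, and put $t=6\lambda^4$ and $d=hn/10$. Thus $\lambda^{-d}\leq256^{-n}$.

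To obtain $\Gamma$, replace each node of $G$ by a *cell* of $2t+1$ vertices. Connect any two vertices that lie in the same cell or in adjacent cells. All degrees equal $8t+3$, and the number $k$ of edges satisfies

$$n=ck,\qquad c=\frac{2}{(2t+1)(8t+3)}.$$

Put $\sigma_v=1$ for one node of $G$ and $\sigma_v=0$ for the others. A *coloring* of cell $v$ gives its vertices colors 0 and 1 whose sum has parity $\sigma_v$. When all cells are colored, the vertices of color 1 form an odd set $U$.

Number the edges at each node of $G$ by $1,2,3$. A *wiring* of a cell is an ordering of its vertices. The first three are the *ports* of the three edges, and the rest are paired consecutively. A wiring $\omega$ of all cells determines a perfect matching $J_\omega$, which is a join. It consists of the pairs and, for each edge of $G$, the edge between its two ports.

The ports of cell $v$ can be colored with parity $\sigma_v$ in four *patterns*. In pattern 0 they all have color $\sigma_v$. In pattern $a\in\{1,2,3\}$ only port $a$ has color $\sigma_v$.

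Suppose that every pair is monochromatic and that the cells have patterns $a=(a_1,\ldots,a_n)$. Then

$$|\delta(U)\cap J_\omega|=f(a), \tag{11}$$

where $f(a)$ is the number of edges of $G$ whose two ports differ in color. The function $f$ does not depend on $\omega$. For a function $g$ of the odd sets, let $g_\omega(a)$ be the average of $g(U)$ over the colorings just described.

### 4.2. Averages as sums of squares

First consider one cell $v$ and a real function $\varphi$ of its colorings. Let $\varphi_\omega(a)$ be the corresponding average within this cell, and let the wiring $\omega$ be uniformly random.

Let $\nu$ be the distribution of the following coloring. Port 1 has color $\sigma_v$, ports 2 and 3 share a random color, and each pair has an independent random color. By symmetry, any port could take the role of port 1.

Fix $a\in\{1,2,3\}$ and regard the two ports other than $a$ as one more pair. Condition on the vertex that is port $a$ and on the partition of the other vertices into $t$ pairs. Then $\varphi$ is a function of $t$ fair bits, and the bit belonging to the ports is uniformly distributed among them.

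The numbers $\varphi_\omega(0)$ and $\varphi_\omega(a)$ are the conditional means of $\varphi$ given the two values of this bit. Their difference is, up to sign, twice the Fourier coefficient of the bit. Jensen's and Bessel's inequalities therefore give

$$\mathbb E_\omega\,\varphi_\omega(0)^2\leq2\,\mathbb E_\nu\varphi^2,\qquad
\mathbb E_\omega\big(\varphi_\omega(a)-\varphi_\omega(0)\big)^2\leq\frac4t\,\mathbb E_\nu\varphi^2. \tag{12}$$

Summing over entries extends (12) to matrix-valued functions, with the Frobenius norm $\|\cdot\|$.

An inequality of Powers–Størmer type [17] is also needed. For positive semidefinite $F,F'$,

$$\|(F-F')^2\|\leq\|F^2-F'^2\|. \tag{13}$$

To see this, use an orthonormal basis in which $F-F'$ is diagonal, with entries $\mu_i$. The $i$th diagonal entry of $F^2-F'^2$ is $\mu_i(F_{ii}+F'_{ii})$, and $F_{ii}+F'_{ii}\geq|\mu_i|$.

Let $e_0,\ldots,e_3$ be the unit vectors of $\mathbb R^4$. Put $b_0=e_0$ and $b_a=e_0+\lambda^{-1}e_a$ for $a=1,2,3$. For a vector of patterns, put $b(a)=b_{a_n}\otimes\cdots\otimes b_{a_1}$.

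**Lemma 2.** *If $0\leq g\leq1$, there are positive semidefinite matrices $H_\omega$ such that $g_\omega(a)=b(a)^TH_\omega b(a)$ for all $a$, and $\mathbb E_\omega\|H_\omega\|\leq4^n$.*

**Proof.** Let $H$ be any function from the colorings of one cell to positive semidefinite matrices. For a wiring $\omega$ of that cell, write $H_a$ for its average under pattern $a$, and put $F_a=H_a^{1/2}$. Define

$$B=\begin{pmatrix}F_0\\ \lambda(F_1-F_0)\\ \lambda(F_2-F_0)\\ \lambda(F_3-F_0)\end{pmatrix},\qquad H'=BB^T.$$

Since $(b_a\otimes I)^TB=F_a$,

$$(b_a\otimes I)^TH'(b_a\otimes I)=H_a,\qquad a=0,1,2,3. \tag{14}$$

By (13),

$$\|H'\|=\|B^TB\|\leq\|H_0\|+\lambda^2\sum_{a=1}^3\|H_a-H_0\|.$$

Squaring, and using the Cauchy–Schwarz inequality and (12), one obtains

$$\mathbb E_\omega\|H'\|^2\leq4\Big(2+\frac{12\lambda^4}{t}\Big)\mathbb E_\nu\|H\|^2=16\,\mathbb E_\nu\|H\|^2. \tag{15}$$

Start with the $1\times1$ matrix $g$ and apply this step to cells $1,\ldots,n$ in turn. Step $i$ is carried out separately for each wiring of the earlier cells and each coloring of the later ones.

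By (14), the quadratic form of the matrix after step $i$, evaluated at $b_{a_i}\otimes\cdots\otimes b_{a_1}$, is the average of $g$ over the first $i$ cells. Let the processed cells be wired uniformly and the others be colored by their distributions $\nu$, all independently. By (15), each step multiplies the expected squared norm by at most 16. Hence $\mathbb E_\omega\|H_\omega\|^2\leq16^n$, and the lemma follows. □

### 4.3. A parity functional

Say that a function of the patterns has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ cells. The following is Grigoriev's construction [9] in the present notation.

**Lemma 3.** *There is a linear functional $L$ on functions of the patterns such that $L(1)=1$, $L(f)=0$, $|L(\varphi)|\leq4^n\max|\varphi|$ for every $\varphi$, and $L(\varphi^2)\geq0$ whenever $\varphi$ has degree at most $d$.*

**Proof.** Let $s_{v,i}$ be $1$ or $-1$ according as port $i$ of cell $v$ has color 0 or 1, and let $s_{v,0}=1$. These four functions are orthonormal on the four patterns, and $s_{v,1}s_{v,2}s_{v,3}=(-1)^{\sigma_v}$. So the products $s_\alpha=\prod_vs_{v,\alpha_v}$, for $\alpha\in\{0,1,2,3\}^n$, form an orthonormal basis. Let $|\alpha|$ be the number of nonzero components of $\alpha$. The $s_\alpha$ with $|\alpha|\leq d$ span the functions of degree at most $d$.

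Sets of nodes or edges of $G$ will be added modulo 2. Let $A(\alpha)$ be the sum, over the nodes with $\alpha_v\neq0$, of the edge numbered $\alpha_v$ at $v$. Define

$$L(s_\alpha)=\begin{cases}(-1)^{\sigma(W)}&\text{if }A(\alpha)=\delta(W)\text{ with }|W|<n/2,\\0&\text{if there is no such }W,\end{cases}$$

where $\sigma(W)=\sum_{v\in W}\sigma_v$. The set $W$ is unique because $G$ is connected.

Clearly $L(1)=1$. The bound on $|L(\varphi)|$ holds because each of the $4^n$ coefficients of $\varphi$ is at most $\max|\varphi|$ in absolute value. Each edge of $G$ contributes to $f$ a term $(1-s_\alpha)/2$ with $A(\alpha)=\emptyset$, so $L(f)=0$.

Now let $|\alpha|,|\beta|\leq d$, and let $R$ be the set of nodes at which $\alpha_v$ and $\beta_v$ are distinct and nonzero. Then

$$s_\alpha s_\beta=(-1)^{\sigma(R)}s_\gamma,\qquad A(\gamma)=A(\alpha)+A(\beta)+\delta(R)$$

for some $\gamma$. If $A(\alpha)+A(\beta)$ is not a cut, neither is $A(\gamma)$, and $L(s_\alpha s_\beta)=0$. Otherwise it equals $\delta(W)$, where $|W|\leq2d/h=n/5$ by (10). Since $|W+R|\leq n/5+d<n/2$, it follows that $L(s_\alpha s_\beta)=(-1)^{\sigma(W)}$.

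Among indices with $|\alpha|\leq d$, call $\alpha$ and $\beta$ equivalent when $A(\alpha)+A(\beta)$ is a cut. Fix a member $\alpha^0$ of each class, and write $A(\alpha)+A(\alpha^0)=\delta(W_\alpha)$ with $|W_\alpha|\leq n/5$. For equivalent $\alpha,\beta$, the set $W_\alpha+W_\beta$ has fewer than $n/2$ nodes, so it is the set $W$ above. Thus

$$L(s_\alpha s_\beta)=(-1)^{\sigma(W_\alpha)}(-1)^{\sigma(W_\beta)}.$$

The matrix of these values is block diagonal with positive semidefinite blocks of rank one, which proves the last property. □

### 4.4. The factorization bound

**Theorem 6.** *Let $\Gamma$ be as in Section 4.1, with $n$ large enough that $2^n\geq k$, and let $0<\kappa\leq1$. Suppose that nonnegative functions $a^i,g^i$ satisfy*

$$|\delta(U)\cap J|-\kappa=\sum_{i=1}^r a^i(J)\,g^i(U)$$

*for all odd sets $U$ and all joins $J$. Then $r\geq\kappa2^n$.*

**Proof.** Discard zero terms and rescale so that each $g^i$ has maximum 1. Then $a^i(J)\leq k$.

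Apply Lemma 2 to one of the functions $g=g^i$. The entry of $b(a)$ indexed by $\alpha$ equals $\lambda^{-|\alpha|}$ if $a_v=\alpha_v$ wherever $\alpha_v\neq0$, and it equals 0 otherwise. In particular, it depends on only $|\alpha|$ cells, and for each $a$ at most $2^n$ entries are nonzero.

Let $b'(a)$ be $b(a)$ with the entries for $|\alpha|>d$ replaced by zero. The function $b'(a)^TH_\omega b'(a)$ is a sum of squares of functions of degree at most $d$. It differs from $g_\omega(a)$ by at most $4^n\lambda^{-d}\|H_\omega\|$. Lemma 3 therefore gives

$$L(g_\omega)\geq-16^n\lambda^{-d}\|H_\omega\|\geq-16^{-n}\|H_\omega\|.$$

Now put $J=J_\omega$ in the factorization and average over colorings. By (11),

$$f(a)-\kappa=\sum_ia^i(J_\omega)\,g^i_\omega(a).$$

Applying $L$ gives $\kappa\leq k\,16^{-n}\sum_i\|H^i_\omega\|$. Averaging over $\omega$ gives $\kappa\leq rk\,4^{-n}\leq r\,2^{-n}$. □

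## 5. Mixed integer models

Throughout this section $\Gamma$ is a graph to which Theorem 6 applies. Recall that $n=ck$.

### 5.1. The separation

**Theorem 7.** *Suppose a hybrid model with rational data, $j$ propositions and $r$ inequalities represents a set $S$ whose closed convex hull contains $S_\Gamma$. Suppose also that, for some $K\geq1$ and $\beta\geq0$, every $(w,z)\in S$ satisfies $z\leq Kw(J)+\beta$ for all joins $J$. Then*

$$2^jr\geq2^{ck}/K.$$

**Proof.** Because $S_\Gamma$ is a cone, it lies in $D(S)$. By (2) it contains the point $(\chi^{\delta(U)},1)$ for each odd set $U$, where $\chi$ denotes the incidence vector. Each inequality $w(J)-z/K\geq0$ is valid for $D(S)$.

By Lemma 1, $D(S)$ is the projection of a cone with at most $2^jr$ inequalities. Following Yannakakis [22], choose a preimage of $(\chi^{\delta(U)},1)$ in this cone, and let $g^i(U)$ be its slack in inequality $i$. By the Farkas lemma, $w(J)-z/K$ agrees on the cone with a combination of the slacks with coefficients $a^i(J)\geq0$. Hence

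$$|\delta(U)\cap J|-1/K=\sum_ia^i(J)\,g^i(U),$$

and Theorem 6 applies with $\kappa=1/K$. □

Taking $j=0$, $K=1$ and $\beta=0$, and recalling Theorems 2 and 3, one obtains the main result.

**Corollary 1.** *The polyhedral cone $S_\Gamma$ has an MLLP model with $k$ propositions and size $O(k^2)$, and an MLLP model of size $O(k\log k)$. Every MILP model of $S_\Gamma$ with rational data has at least $2^{ck}$ inequalities.*

Theorem 4 shows that an exponent linear in $k$ is the most that is possible for models of size polynomial in $k$. Theorem 7 also shows that (4) has the right number of propositions up to a constant factor. Any hybrid model of $S_\Gamma$ with $2^{o(k)}$ inequalities needs at least $(c-o(1))k$ of them.

### 5.2. Bounded variables

A modeler may respond by imposing a large bound $M$ on $w$ and $z$. A small 0–1 model then exists. A familiar defect of big-$M$ constraints is that an integrality tolerance $\varepsilon$ permits errors proportional to $\varepsilon M$. For the postman cone no small 0–1 model avoids this defect, even though the set being modeled is convex.

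**Corollary 2.** *Let $M>0$ and $0<\varepsilon<1$. Suppose an MILP model whose integer variables are all 0–1 represents $S_\Gamma\cap[0,M]^{k+1}$ with $r<2^{ck-1}-1$ inequalities, bounds included. Then some point of its continuous relaxation has every 0–1 variable within $\varepsilon$ of an integer and satisfies $z>w(J)+\varepsilon M/2$ for some join $J$.*

**Proof.** Suppose $w(J)-z+M/2\geq0$ were valid for the relaxation for every $J$. By the Farkas lemma, its left side would be a nonnegative combination of the $r$ slacks and the constant 1. Evaluating at preimages of the points $M(\chi^{\delta(U)},1)$ would factor $|\delta(U)\cap J|-1/2$ with $r+1$ terms, contrary to Theorem 6.

So some point $\xi^1$ of the relaxation has $z-w(J)>M/2$ for some $J$. Let $\xi^0$ be a solution of the MILP model with $(w,z)=0$. Then $(1-\varepsilon)\xi^0+\varepsilon\xi^1$ is the required point. □

### 5.3. Irrational coefficients

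The assumption of rational data cannot simply be dropped. Let $y$ be a 0–1 variable, let $m,m'\geq0$ be integer variables, and impose

$$0\leq\sqrt2\,m-m'\leq1-y,\qquad ax\geq\alpha-m.$$

If $y=1$, then $m=0$. If $y=0$, then $m$ can be arbitrarily large. These constraints therefore express $y\rightarrow(ax\geq\alpha)$, and they translate any MLLP model with a proportional increase in size.

The device needs unbounded integer variables. If the constraints bound all integer variables, every recession direction is zero in the integer components. Lemma 1 and Theorem 7 then hold for real data as well.

## 6. Conclusions

With rational data and auxiliary variables, the comparison between the two frameworks on the sets they share is one-sided.

- Removing integer variables costs at most a polynomial increase in encoding length.
- Removing $k$ propositions from a model of size polynomial in $k$ costs a factor $2^{\Theta(k)}$ in the worst case, even when the set is a convex cone.
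- Bounding the variables restores a small 0–1 model, but in the worst case every such model inherits the sensitivity of big-$M$ constraints to the integrality tolerance.

These results concern the size of models and not the time needed to solve them. The constant $c$ obtained here is very small, and its best value is not determined. It also remains open whether the logarithm can be removed from the bound $2^{\Omega(N/\log N)}$. An MLLP model of the postman cone of size $O(k)$ would suffice to remove it.

## References

[1] E. Balas, Disjunctive programming, Ann. Discrete Math. 5 (1979) 3–51.

[2] V.E. Beneš, Optimal rearrangeable multistage connecting networks, Bell System Tech. J. 43 (1964) 1641–1656.

[3] B. Bollobás, The isoperimetric number of random regular graphs, European J. Combin. 9 (1988) 241–244.

[4] G. Braun, S. Pokutta, The matching polytope does not admit fully-polynomial size relaxation schemes, Proc. ACM-SIAM Symposium on Discrete Algorithms, 2015.

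[5] G. Braun, S. Pokutta, A. Roy, Strong reductions for extended formulations, arXiv:1512.04932.

[6] A. Cevallos, S. Weltge, R. Zenklusen, Lifting linear extension complexity bounds to the mixed-integer setting, arXiv:1712.02176.

[7] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, Math. Programming 34 (1986) 251–264.

[8] J. Edmonds, E.L. Johnson, Matching, Euler tours and the Chinese postman, Math. Programming 5 (1973) 88–124.

[9] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

[10] R. Hildebrand, R. Weismantel, R. Zenklusen, Extension complexity lower bounds for mixed-integer extended formulations, arXiv:1611.00707.

[11] J.N. Hooker, M.A. Osorio, Mixed logical-linear programming, Discrete Appl. Math. 96–97 (1999) 395–442.

[12] R.G. Jeroslow, J.K. Lowe, Modelling with integer variables, Math. Programming Stud. 22 (1984) 167–184.

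[13] V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables, arXiv:1311.3255.

[14] M. Lubin, J.P. Vielma, I. Zadik, Mixed-integer convex representability, arXiv:1706.05135.

[15] R.R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, Math. Programming 7 (1974) 223–235.

[16] OpenAI, Exponential PSD rank of positively shifted matching matrices, preprint, github.com/openai/math, 2026.

[17] R.T. Powers, E. Størmer, Free states of the canonical anticommutation relations, Comm. Math. Phys. 16 (1970) 1–33.

[18] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), arXiv:1311.2369.

[19] A. Schrijver, Theory of Linear and Integer Programming, Wiley, Chichester, 1986.

[20] P. Ventura, F. Eisenbrand, A compact linear program for testing optimality of perfect matchings, Oper. Res. Lett. 31 (2003) 429–434.

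[21] M. Walter, S. Weltge, Extended formulations for radial cones, Oper. Res. Lett. 47 (2019) 458–463.

[22] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[23] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578.

[24] Virtual extended formulations from efficient optimization, preprint, arXiv:2612.21167.
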